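# Inductive Inference of Cellular Automata from Intervals with Unknown Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state interval $(w,w',i)$ requires a cellular automaton to turn the word $w$ into the word $w'$ in exactly $i$ steps. Kutrib, McQuillan, Raucci and Wendlandt studied the inference of one- and two-way cellular automata from such intervals, where the distances $i$ are given and the automaton may use any number of additional states. We ask what happens if the distances are unknown and only linear constraints on them are given. Then neither the time nor the number of states is bounded in advance, and the realizable distances need not form a semilinear set.

We prove that if the constraints can be met, then they can be met with distances of polynomial bit length. Inference is therefore decidable, and it is in fact PSPACE-complete. It is NP-complete if the constraints are homogeneous and no transitions are prescribed. It is also decidable whether all distances permitted by the constraints are realizable. All results hold for both one-way and two-way automata.

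## 1 Introduction

Inductive inference starts from finitely many observations of a process and looks for a model that could have produced them. If the process evolves in steps, the observations are snapshots, and the number of steps between two snapshots is part of the data. An observer, however, seldom has access to the clock of the process. For Lindenmayer systems, Feliciangeli and Herman [6] already distinguished snapshots taken at consecutive, equally spaced, and arbitrary times.

For two-way cellular automata (CA) and one-way cellular automata (OCA), Kutrib, McQuillan, Raucci and Wendlandt [14] recently introduced inference from *state intervals* $(w,w',i)$. The automaton must derive $w'$ from $w$ in exactly $i$ steps, and it may pass through any number of *hidden* states that do not occur in the data. They showed that inference is P-complete for unary distances, with or without prescribed transitions. In all their problems the distances are known. The same holds in Elser's numerical reconstruction of binary rules [5]. Bołt, Baetens and De Baets [2] allow unknown time gaps, but their genetic algorithm uses two states and assumes a known upper bound on the gaps.

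Here we ask whether inference is possible when the distances $d_1,\dots,d_m$ are unknown and are only required to satisfy a Boolean combination of linear inequalities. Such a constraint can say that some distances are missing, that the snapshots are equally spaced, or that one experiment ran twice as long as another.

Decidability is not obvious, since an unknown distance allows an unknown number of hidden states. Moreover, the arithmetic of the distances interacts with the local rule. For example, if $(aaa,aaa,x)$ and $(aaa,bbb,y)$ are intervals and $y\equiv1\pmod x$, then $aaa$ becomes $bbb$ in one step. This fixes transitions, which may fix further transitions through the other intervals.

Our main result is that a solvable instance always has a solution whose distances have polynomial bit length (Theorem 8). From it we derive that the problem is PSPACE-complete, and that one unknown distance suffices for hardness (Theorem 9). If only relative timing is known and no transitions are prescribed, the problem is NP-complete (Theorem 10). Finally, we describe the set of all realizable distances, and we show that one can decide whether the data can be explained under *every* admissible timing (Theorem 11).

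The key step is Theorem 5. It shows that the local rule matters only up to an exponential time horizon, and that beyond this horizon all consequences of the data are obtained by adding and subtracting distances. The remaining question is arithmetical.

Several tools come from earlier work. The algorithm of [14] can be read as a congruence closure for ground equations [13], and we use reduced rewriting systems for such equations [16]. Kanellakis and Revesz [12] studied congruence closure with few equations, which is the situation in the proof of Theorem 9. The connection between parametric counters and divisibility is due to Haase, Kreutzer, Ouaknine and Worrell [10]. The closest result to our arithmetical Proposition 7 is that of Défossez, Haase, Mansutti and Pérez [4], who obtain short solutions for integer programs that compare greatest common divisors with constants. We follow their prime-by-prime strategy; see also [9] for linear valuation constraints. We need exponentially many conditions of the form $\gcd(g_1,\dots,g_r)\nmid g$, so we give a direct proof.

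## 2 Preliminaries

We use the model of [14]. A CA has a finite state set $Q$, a boundary symbol $\#\notin Q$, and a partial local transition function
$$\delta\colon (Q\cup\{\#\})\times Q\times(Q\cup\{\#\})\to Q .$$
Its global transition function $\Delta$ applies $\delta$ at all positions of a word in $Q^+$ simultaneously, reading $\#$ beyond both ends. In an OCA, a cell reads only itself and its right neighbor. Throughout, *automaton* means CA or OCA, with the choice fixed once and for all.

A *sample* consists of a list of pairs $(w_1,w_1'),\dots,(w_m,w_m')$ of nonempty words with $|w_j|=|w_j'|$, and a possibly empty table $\delta_0$ of prescribed transitions. Let $\Sigma$ be the set of letters that occur in the sample. Let $n$ be one more than the total number of symbols in the words and the table.

A *timing* is a vector $d=(d_1,\dots,d_m)$ of positive integers. It is *feasible* if some automaton with $Q\supseteq\Sigma$ and $\delta\supseteq\delta_0$ satisfies $\Delta^{d_j}(w_j)=w_j'$ for all $j$.

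A *form* is an affine function of $d$ with integer coefficients, where the constant term counts as a coefficient. A *constraint* is a Boolean combination of inequalities $g(d)\ge0$ between forms and zero, with coefficients written in binary. For a set $D$ of forms, $\gcd D(d)$ is the greatest common divisor of their values at $d$. The number $0$ divides only itself.

**Example 1.** For the pairs $(a,a),(a,a),(a,b)$, the timing $(x,y,z)$ is feasible if and only if $\gcd(x,y)\nmid z$. Indeed, the period of $a$ must divide $\gcd(x,y)$ and must not divide $z$. Conversely, a cycle of length $\gcd(x,y)$ can be used. So the set of feasible timings need not be semilinear. ∎

Let $V$ contain one *proper cell* for each position of each of the $2m$ words, together with one *boundary cell* $\#$. Then $|V|\le n$. The *neighbors* of a proper cell are the cells that it reads, in their natural order. In particular, **every proper cell is one of its own neighbors**.

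A *point* is a pair $x=(v,t)$ of a cell and a time $t\ge0$, and $x+s$ denotes $(v,t+s)$. The neighbors of $(v,t)$ are the points $(u,t)$ where $u$ is a neighbor of $v$.

We consider terms built from the constants $\Sigma\cup\{\#\}$ and a function symbol $f$ that stands for $\delta$. Constants have height $0$. Every point $x$ has a term $T(x)$, defined as follows. We put $T(\#,t)=\#$. For a proper cell $v$, the term $T(v,0)$ is the letter at $v$, and $T(x+1)$ is $f$ applied to the terms of the neighbors of $x$.

The system $E(d)$ contains the equation $T(v,d_j)=T(v',0)$ for all corresponding positions $v$ of $w_j$ and $v'$ of $w'_j$. It also contains $f(\bar a)=\delta_0(\bar a)$ for each entry of $\delta_0$. So it has at most $n$ equations. A system is *consistent* if it implies no equation between distinct constants.

A *rule* is an equation $\ell=a$, where $\ell$ is not a constant and $a\in\Sigma$. Its height is that of $\ell$. A set $R$ of rules is *reduced* if no left-hand side is a subterm of the left-hand side of another rule. The *normal form* of a term is then computed bottom-up, replacing a left-hand side by its letter whenever one appears. Every rule holds under this evaluation. Hence two terms are equal modulo $R$ if and only if they have the same normal form. Normalizing a term of height $h$ uses only rules of height at most $h$ and does not increase the height.

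A rule is *narrow* if its left-hand side has at most $n$ distinct subterms at each depth. The next statement is standard (compare [13, 16]), except that we keep track of narrowness.

**Proposition 2.** *A timing $d$ is feasible if and only if $E(d)$ is consistent. In this case, $E(d)$ is equivalent to a reduced set of at most $n$ narrow rules.*

*Proof.* Given a compatible automaton, extend $\delta$ arbitrarily to a total operation on $Q\cup\{\#\}$. This yields a model of $E(d)$ in which the constants are distinct.

Conversely, let $E(d)$ be consistent. As states take the classes modulo $E(d)$ of the letters and of the terms $T(v,t)$ with $v$ proper and $t\le\max_j d_j$. None of them is the class of $\#$, because $\#$ is not a side of any equation. The operation $f$ induces the required transitions.

The equations of $E(d)$ are narrow rules. By consistency, rules with the same left-hand side are identical. As long as there are rules $\ell=a$ and $\ell'=a'$ with $\ell$ a proper subterm of $\ell'$, replace all occurrences of $\ell$ in $\ell'$ by $a$. This gives an equivalent system of smaller size and no more rules. The new subterm at a position depends only on the old subterm at that position, so narrowness is preserved. The process ends with a reduced set. ∎

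## 3 Feasible Timings

In this section we characterize the feasible timings of a fixed sample.

A *base* is a pair $(R,H)$, where $H\ge1$ and $R$ is a reduced set of at most $n$ narrow rules of height at most $H$ that implies the equations for $\delta_0$. For a base, put
$$c=21\,n^{n^2+2},\qquad L=3\,n^{n^2+2}H,\qquad B=7L=cH .$$
Let $F(x)$ be the normal form of $T(x)$ with respect to $R$. Thus $F$ is the space-time diagram of an infinite-state automaton that follows $R$ and otherwise records everything it sees.

Let $Q_0$ consist of the constants and the proper subterms of the left-hand sides of $R$. By narrowness, $|Q_0|\le n+n^2H\le2n^2H$. The definition of normal forms gives the following.

**Property 3.** *Let $x$ be a point of a proper cell, and let $\bar q$ be the tuple of $F$-values of its neighbors. If $F(x+1)\notin Q_0$, then $F(x+1)$ is the term $f(\bar q)$. If $F(x+1)\in Q_0$, then all entries of $\bar q$ lie in $Q_0$, and the value $F(x+1)$ leaves at most $n$ possibilities for $\bar q$.*

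Since a cell is its own neighbor, a cell that leaves $Q_0$ never returns, and the height of its value then grows in every step. Call such a cell *wild*, and call all other cells *tame*. The neighbors of a tame cell are tame.

We write $x\approx y$ if $F(x+t)=F(y+t)$ for all $t\ge0$.

**Proposition 4.** *For every base the following hold.*

*(a) If $v$ is tame, then $F(v,0),F(v,1),\dots$ is ultimately periodic, and preperiod plus period is at most $L$. If $v$ is wild and $t\ge L$, then $F(v,t)$ lies outside $Q_0$ and has height greater than $t-L$.*

*(b) If $F(x)=F(y)$ and this term has height greater than $5L$, then $x\approx y$.*

*(c) The relation $\approx$ is the least equivalence that is closed under time shifts and contains all pairs $x\approx y$ with both times at most $L$.*

*(d) We have $x\approx y$ if and only if $F(x+t)=F(y+t)$ for all $t\le6L$.*

*Proof.* (a) Let $v$ be proper, and let $U$ be the set of proper cells reachable from $v$ by passing to neighbors. Each of them is reachable in exactly $n$ steps.

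Suppose that $F(v,t+n)\in Q_0$, and apply Property 3 backwards for $n$ steps. This involves at most $n^2$ points, with at most $n$ choices at each. So the values on $U$ at time $t$ form one of at most $K=2n^{n^2+2}H$ tuples, and this set of tuples does not depend on $t$.

If $F(v,L)\in Q_0$, this applies to $t=0,\dots,K$, since $K+n\le L$. Two of these tuples coincide, and each tuple determines the next. Hence the values of $v$ are ultimately periodic as claimed, and $v$ is tame. Otherwise $v$ is outside $Q_0$ from time $L$ on, and the height bound follows.

(b) Let $x=(v,s)$ and $y=(v',s')$, so that $s,s'>5L$. For $t\ge-4L$, say that a pair of cells $(u,u')$ *agrees at $t$* if $F(u,s+t)=F(u',s'+t)$. Both times exceed $L$, so by (a) the two cells are then both tame or both wild. If a wild pair agrees at $t>-4L$, then by Property 3 all its pairs of corresponding neighbors agree at $t-1$. These include the pair itself.

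Let $P$ be the least set that contains $(v,v')$ and, with each wild pair, its pairs of corresponding neighbors. By induction on $k$, a pair obtained in $k$ steps agrees at all $t\in[-4L,-k]$. Since $|P|\le n^2\le L$, all pairs of $P$ agree on $[-4L,-L]$.

Two periodic sequences with periods at most $L$ that agree in $2L$ consecutive places are equal [7]. Hence the tame pairs of $P$ agree at all $t\ge-4L$. By induction on $t$, so do the wild pairs, because their pairs of neighbors lie in $P$.

(c) Let $x\approx y$. The two cells are both tame or both wild. If they are tame, the periodicity in (a) reduces both times to at most $L$.

Suppose they are wild. As long as the common value lies outside $Q_0$, Property 3 shows that the two preceding values are equal as well, so we can move both points one step back. When the common value lies in $Q_0$, both times are less than $L$.

(d) Agreement at $t=L$ shows that the cells are both tame or both wild. In the first case use periodicity as above. In the second case apply (a) and (b) at $t=6L$. ∎

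Given a base and a timing $d$, let $\sim_d$ be the equivalence on points generated by two kinds of *steps*:

* a step between $x$ and $y$ whenever $x\approx y$;
* an *interval step* between $(v,d_j+t)$ and $(v',t)$, for all $t\ge0$ and all corresponding positions $v$ of $w_j$ and $v'$ of $w_j'$.

Clearly $x\sim_d y$ implies $x+1\sim_d y+1$. Call $d$ *faithful* for the base if $x\sim_d y$ implies $F(x)=F(y)$ for all points $x,y$ of time at most $B$.

The relation $\sim_d$ only shifts time. It never concludes that two states are equal because their neighbors were equal. The next theorem shows that a base of exponential height accounts for all conclusions of that kind.

**Theorem 5.** *A timing is feasible if and only if it is faithful for some base. The base can be chosen with $H\le c^n$.*

*Proof.* Let $d$ be feasible, and let $R^*$ be the reduced system given by Proposition 2. It has at most $n$ rules. So one of the $n+1$ ranges $(c^i,c^{i+1}]$ with $0\le i\le n$ contains the height of no rule. Put $H=c^i$, and let $R$ consist of the rules of $R^*$ of height at most $H$.

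Terms of height at most $B=cH$ have the same normal forms under $R$ and $R^*$. In particular, $(R,H)$ is a base. Each step joins points whose terms are equal modulo $R^*$. For steps $x\approx y$ this holds since $R\subseteq R^*$, and for interval steps it follows by induction on $t$. Hence $d$ is faithful.

Conversely, let $d$ be faithful for some base. We construct an automaton.

Call a point *early* if its time is at most $B$ or its cell is tame. A point of a tame cell is $\approx$-equivalent to a point of time at most $L$. Therefore $\sim_d$-equivalent early points have the same $F$-value.

Call a point $x$ *young* if $F(x)$ has height at most $5L$. All points of tame cells are young. A young point of a wild cell has time less than $6L$, by Proposition 4(a). Consequently:

(1) If $x$ is young, then $x$, $x+1$ and all neighbors of $x$ are early.

Define the *state* $S(x)$ of a point as follows. If the $\sim_d$-class of $x$ contains a young point $y$, let $S(x)=F(y)$. This is well defined, as young points are early. Otherwise let $S(x)$ be the class itself, regarded as a new symbol. No step joins a proper cell to the boundary cell, so $S(x)=\#$ holds only at the boundary cell.

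If $x$ is early but not young, then its class contains no young point, since such a point would have the same $F$-value. Together with Proposition 4(b), this gives:

(2) For early points $x$ and $y$, we have $S(x)=S(y)$ if and only if $F(x)=F(y)$.

The *context* of a point of a proper cell is the tuple of the states of its neighbors. We claim:

(3) If the class of $x$ contains a young point, then it contains a young point with the same context as $x$.

To see this, follow a chain of steps from $x$ up to its first young point. An interval step preserves the context, since corresponding neighbors are again joined by an interval step or both belong to the boundary cell. Any other step goes from a point $z$ that is not young to some $z'\approx z$. For all $t\ge0$, the values $F(z+t+1)=F(z'+t+1)$ lie outside $Q_0$. By Property 3, corresponding neighbors of $z$ and $z'$ are $\approx$-equivalent. So this step also preserves the context, and (3) follows.

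Now let $x$ and $y$ have the same context. We show that $S(x+1)=S(y+1)$. Since each point is its own neighbor, $S(x)=S(y)$. If this state is a class, then $x\sim_d y$ and we are done. Otherwise, by (3), we may assume that $x$ and $y$ are young. By (1) and (2), their corresponding neighbors have equal $F$-values. Hence $F(x+1)=F(y+1)$, and (1) and (2) give $S(x+1)=S(y+1)$.

Similarly, suppose that the context of $x$ is a tuple $\bar a$ on which $\delta_0$ is defined. We may again assume that $x$ is young. Its neighbors are then early and have the $F$-values $\bar a$. So $S(x+1)=F(x+1)=\delta_0(\bar a)$.

We can therefore extend $\delta_0$ by mapping the context of $x$ to $S(x+1)$, for all points $x$ of proper cells with time less than $\max_j d_j$. This is a finite automaton with space-time diagram $S$. The state $S(v,0)$ is the letter at $v$, and $S(v,d_j)=S(v',0)$ for corresponding positions. Thus $d$ is feasible. ∎

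Next we determine how $\sim_d$ depends on $d$. Fix a base. By Proposition 4(c), the relation is generated by finitely many *links* $\big((u,\alpha),(u',\alpha')\big)$. These are the $\approx$-pairs with times at most $L$ and the pairs $\big((v,d_j),(v',0)\big)$. We regard $\alpha$ and $\alpha'$ as forms. A *move* goes from $(u,\alpha+t)$ to $(u',\alpha'+t)$ or back, for some $t\ge0$.

The links are the edges of a graph on $V$. Choose a rooted spanning forest. Define forms $h_v$ by putting $h_v=0$ at the roots and requiring $h_u+\alpha=h_{u'}+\alpha'$ on the links of the forest. The *defect* of an arbitrary link is the form $h_u+\alpha-h_{u'}-\alpha'$. Let $D_1,\dots,D_k$ be the sets of defects in the $k\le n$ connected components.

Call a point $x$ *cyclic* if $x\sim_d x+p$ for some $p\ge1$. Every point equivalent to a cyclic point is cyclic.

**Proposition 6.** *Let $x=(v,s)$ and $y=(v',s')$.*

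*(a) The point $x$ is cyclic if and only if more than $n$ points can be reached from it in at most $n$ moves. If $x$ is not cyclic, then its whole class is reached in at most $n$ moves.*

*(b) If $x$ and $y$ are cyclic, then $x\sim_d y$ if and only if $v$ and $v'$ lie in the same component $i$ and $\gcd D_i(d)$ divides $h_v(d)+s-h_{v'}(d)-s'$.*

*(c) Let $s,s'\le B$, and let $\mathcal G$ be the set of forms with coefficients of absolute value at most $4nB$. Then all $D_i$ are subsets of $\mathcal G$. Among the timings $d$ that give prescribed signs to all forms of $\mathcal G$, the statement $x\sim_d y$ is always true, always false, or equivalent to one condition $\gcd D_i(d)\mid g(d)$ with $g\in\mathcal G$.*

*Proof.* (a) Among more than $n$ equivalent points, two belong to the same cell, so they are cyclic. If at most $n$ points are reached in $n$ moves, then the search has stabilized and the class is finite. The class of a cyclic point is infinite.

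(b) A move changes the quantity $h_u(d)+t$ of a point $(u,t)$ by plus or minus a defect. This shows necessity.

For sufficiency, recall that the links of the forest have defect zero. So there is a walk from $v$ to $v'$ along which the signed defects add up to any prescribed multiple of $\gcd D_i(d)$. If we ignore the requirement $t\ge0$ in the definition of a move, such a walk leads from $x$ to $y$. Now shift the whole walk by a large common multiple $p$ of periods of $x$ and $y$. All moves become legal, and $x\sim_d x+p\sim_d y+p\sim_d y$.

(c) After at most $n$ moves from $x$ or $y$, the time is a form with coefficients of absolute value at most $B+nL$. Hence the signs on $\mathcal G$ determine which sequences of at most $n$ moves are legal, and which of them end in the same point. The coefficients of each $h_v$ are at most $nL$ in absolute value, so the defects and the form in (b) lie in $\mathcal G$. Now apply (a) and (b). ∎

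## 4 Parametric Interval Inference Problems

We now turn to the question from the introduction.

> ***CA (resp. OCA) Parametric Interval Inference Problem.***
> *Given a sample and a constraint $\Phi$, is there a feasible timing that satisfies $\Phi$?*

Auxiliary unknowns can be added to $\Phi$ by adding pairs of new letters to the sample. So existential Presburger constraints are covered as well.

We need one arithmetical fact. Its bound does not depend on $d$.

**Proposition 7.** *Let $C\ge2$, let $\mathcal G$ be the set of forms in $m$ variables with coefficients of absolute value at most $C$, and let $D_1,\dots,D_k\subseteq\mathcal G$. For every $d\in\mathbb N^m$ there is a $d'\in\mathbb N^m$, of bit length polynomial in $m$, $k$ and $\log C$, such that for all $g\in\mathcal G$ and all $i$:*

*(i) $g(d')$ and $g(d)$ have the same sign;*

*(ii) if $\gcd D_i(d)\nmid g(d)$, then $\gcd D_i(d')\nmid g(d')$.*

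*Proof.* Call a number *short* if its bit length is polynomial in $m$, $k$ and $\log C$.

*Signs.* We start with the usual decomposition from integer programming [8]. For each $g\in\mathcal G$, impose $g\ge1$, $g=0$ or $g\le-1$ according to the sign of $g(d)$. This defines a polyhedron $P$ in the nonnegative orthant. By Cramer's rule, its vertices and suitable integer generators of its extreme rays are short.

By Carathéodory's theorem, $d=q+\sum_{j=1}^m\mu_jr_j$. Here $q$ is a convex combination of vertices, each $\mu_j$ is nonnegative, and each $r_j$ is such a generator or zero. Then $b=d-\sum_j\lfloor\mu_j\rfloor r_j$ is a short integer point of $P$. Every vector $b+\sum_j y_jr_j$ with $y_j\in\mathbb N$ satisfies (i).

Substitute this expression into the forms, and multiply their constant terms by a new variable $y_0$. From now on they are linear forms in $y=(y_0,\dots,y_m)$ with short coefficients. The constant form $1$ has become $y_0$, and $d$ corresponds to $x=(1,\lfloor\mu_1\rfloor,\dots,\lfloor\mu_m\rfloor)$. It remains to find a short $y\in\mathbb N^{m+1}$ with $y_0=1$ that satisfies (ii). If $\gcd D_i(x)=0$, then (ii) follows from (i), so we discard such sets $D_i$.

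Let $\Gamma$ be a short integer that exceeds $|\mathcal G|$ and the absolute values of all minors of the coefficient matrix of $\mathcal G$. Put $\gamma=\lceil\log_2\Gamma\rceil$. For a set $D\subseteq\mathcal G$ of positive rank, let $\kappa(D)$ be the absolute value of a nonzero minor of maximal order. Spans are taken over $\mathbb Q$. Cramer's rule gives two facts.

(A) If an integer form $g$ lies in the span of $D$, then $\kappa(D)g$ is an integer combination of $D$.

(B) If $q\ge1$ divides $\gcd D(y)$, then there is an integer vector $z$ with $g(z)=\kappa(D)g(y)/q$ for all $g$ in the span of $D$.

A *task* is a pair $(i,g)$ with $\gcd D_i(x)\nmid g(x)$. A prime power $q$ *certifies* the task at $y$ if $q$ divides $\gcd D_i(y)$ but not $g(y)$. This depends only on $y$ modulo $q$, and it is preserved when $y$ is multiplied by a unit modulo $q$. A task is *of the first kind* if neither $g$ nor $y_0$ lies in the span of $D_i$, and *of the second kind* otherwise.

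*Tasks of the first kind.* Choose distinct primes $\pi_1,\dots,\pi_k$ between $\Gamma$ and $2^k\Gamma$. No nonzero minor vanishes modulo $\pi_i$. Fix an index $i$ that has tasks of the first kind, and consider the common kernel of $D_i$ modulo $\pi_i$. The form $y_0$ and the forms $g$ of these tasks each vanish on only a $1/\pi_i$ fraction of this kernel. There are fewer than $\pi_i$ of them. So there is a vector $y$ with $\pi_i\nmid y_0$ at which $\pi_i$ certifies all these tasks.

*Tasks of the second kind.* For such a task, (A) shows that $\gcd D_i(x)$ divides $\kappa(D_i)g(x)$. Hence the task is certified at $x$ by a power of a prime divisor of $\kappa(D_i)$. Altogether there are at most $k\gamma$ such primes, and they are all less than $\Gamma$.

Fix one such prime $p$, and consider the tasks of the second kind that are certified at $x$ by powers of $p$. Call an integer vector $y$ *good* if $p\nmid y_0$, all numbers $\gcd D_i(y)$ are nonzero, and all these tasks are certified at $y$ by powers of $p$. The vector $x$ is good. Let $e_i$ be the exponent of $p$ in $\gcd D_i(y)$, and choose a good $y$ that minimizes $\sum_ie_i$. We claim that $e_i\le k(\gamma+1)$ for all $i$.

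Otherwise, the sorted list of $0,e_1,\dots,e_k$ has consecutive entries $\alpha$ and $\beta\ge\alpha+\gamma+2$. Let $D$ be the union of the sets $D_i$ with $e_i\ge\beta$. Write $\kappa(D)=p^\varepsilon\kappa'$ with $p\nmid\kappa'$, so that $\varepsilon\le\gamma$. Take $z$ from (B) with $q=p^\beta$, and put
$$y'=\kappa'y-(p-1)\,p^{\beta-\varepsilon-1}z .$$
Then
$$y'\equiv\kappa'y\pmod{p^{\alpha+1}},\qquad g(y')=\kappa'g(y)/p\quad\text{for all $g$ in the span of $D$.}$$

The congruence shows that $p\nmid y_0'$. It also shows that for indices with $e_i\le\alpha$, the exponent $e_i$ is unchanged and the tasks remain certified.

The form $y_0$ is not in the span of $D$, because $\kappa'y_0/p$ is not an integer. So if $e_i\ge\beta$ and $(i,g)$ is of the second kind, then $g$ lies in the span of $D_i$. The exponents of $p$ in $\gcd D_i$ and in $g$ both drop by one, and the task remains certified. Thus $y'$ is good and has a smaller sum, a contradiction.

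*Combination.* The moduli $\pi_i$ and $p^{k(\gamma+1)}$ are pairwise coprime, and their product is short. After multiplication by a unit, each vector found above has $y_0\equiv1$ for its modulus. The Chinese remainder theorem gives a short $y\in\mathbb N^{m+1}$ with $y_0=1$ at which every task is certified. ∎

We can now prove the main result.

**Theorem 8.** *If an instance of the CA (resp. OCA) Parametric Interval Inference Problem has a solution, then it has a solution whose bit length is polynomial in the size of the instance.*

*Proof.* Let $d$ be a feasible timing that satisfies $\Phi$. By Theorem 5, it is faithful for a base with $B\le c^{n+1}$, so $\log B=O(n^3\log n)$. Let $C$ be the maximum of $4nB$ and the absolute values of the coefficients of $\Phi$. Apply Proposition 7 to $d$ and the sets of defects of this base.

By (i), the resulting vector $d'$ is a timing and satisfies $\Phi$. By (i), (ii) and Proposition 6(c), $x\sim_{d'}y$ implies $x\sim_d y$ for all points of time at most $B$. Hence $d'$ is faithful for the same base, and it is feasible by Theorem 5. ∎

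In particular, a solvable instance has a compatible automaton with at most exponentially many states. One can be constructed in exponential time by running the algorithm of [14] on all timings within the bound. For the decision problem we can do better.

**Theorem 9.** *The CA (resp. OCA) Parametric Interval Inference Problem is PSPACE-complete. It is PSPACE-hard even if $\delta_0$ is empty, one distance is unconstrained, and all other distances are $1$.*

*Proof.* We begin with membership. By Theorem 8, it suffices to test in polynomial space whether $E(d)$ is consistent, for a given $d$ of polynomial bit length.

The *nodes* are, in this order, the constants, the left-hand sides of the equations for $\delta_0$, and the points $(v,t)$ with $v$ proper and $1\le t\le\max_jd_j$, sorted by time. Each node has a name of polynomial length and denotes a term. The arguments of this term are given by earlier nodes, which we call its *children*.

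We describe a recursive procedure. Its input is a list $E$ of at most $n$ equations between a node and a letter, together with two nodes $x$ and $y$. It reports that $E$ is inconsistent, or else decides whether $x=y$ modulo $E$. Recursive calls have fewer equations.

Suppose that $E$ is nonempty. Let $p=a$ be an equation whose node $p$ is as late as possible, and let $E'$ be the rest of $E$. If $E'$ is inconsistent, then so is $E$. If $p$ is a constant, then either $E$ is inconsistent or the equation is trivial and we pass to $E'$. If $p$ equals an earlier node $q$ modulo $E'$, replace $p=a$ by $q=a$ and start again. This preserves the consequences of $E$ and needs no additional space. It can happen only finitely often.

In the remaining case, $p$ is not equal modulo $E'$ to any earlier node. In particular, all nodes in $E'$ precede $p$. Let $A$ be the set of classes modulo $E'$ of the nodes before $p$. Define a partial operation on $A$ as follows. For each nonconstant node $q$ before $p$, map the classes of its children to the class of $q$. Map the classes of the children of $p$ to the class of $a$. The assumption on $p$ makes this well defined. If $E$ is empty, let $A$ instead be the set of constants, with the nowhere defined operation.

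Extend $A$ to a total algebra by letting every undefined application be a new formal term. Nodes before $p$ evaluate to their own classes, and $p$ evaluates to the class of $a$. So the algebra satisfies $E$ and separates the constants. All its defining equalities follow from $E$. Hence $E$ is consistent, and $x=y$ modulo $E$ if and only if $x$ and $y$ have the same value.

We represent each class in $A$ by its first node. The partial operation can be evaluated by running through the nodes up to $p$ and making recursive calls for $E'$. For any node, we can then compute its value in $A$, or find that its value is outside $A$. To do so, we proceed row by row through the space-time diagram, storing two rows and one common mark for all values outside $A$.

Two nodes with values outside $A$ have the same value if and only if their children do, pairwise. So we compare $x$ and $y$ by walking backwards and keeping the set of pairs that remain to be compared. At each depth, the first components lie in a single row or are constants, and the same holds for the second components. The set therefore has at most $4n^2$ elements. Each level of the recursion uses polynomial space, and there are at most $n+1$ levels. This proves membership.

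For hardness, we use the fact that some OCA $M$ accepts a PSPACE-complete language [3, 11]. Here a word is accepted if the leftmost cell ever enters an accepting state. Let $M$ have $q\ge2$ states, let $w$ be an input of length $s$, and choose $k=O(s)$ with $2^k>q^s$. If $M$ accepts $w$, then it does so before time $2^k$.

We build a fixed OCA $M'$ with a total transition function and start it on $\mathsf{n}\,w\,0^k$, where $\mathsf n,\mathsf y,\mathsf e,0,1,2$ are new states.

The last $k$ cells form a counter. A counter cell is *triggered* if its right neighbor is $\#$ or $2$. A triggered cell changes $0$ and $2$ to $1$, and $1$ to $2$. An untriggered cell changes $2$ to $0$ and otherwise keeps its state. By induction, the $i$th cell from the right is in state $2$ exactly at the times $j2^i+i-1$ with $j\ge1$. At any other time $t\ge i-1$ it holds the $i$th lowest bit of $t-i+1$.

The cells of $w$ simulate $M$, reading $0$ and $1$ as the boundary. Such a cell enters $\mathsf e$ permanently when it sees $2$ or $\mathsf e$. The leftmost cell changes permanently from $\mathsf n$ to $\mathsf y$ when it sees an accepting state.

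Let $z$ be the content of the counter at time $2^k+k+s$, which is computable in polynomial time. If $M$ accepts $w$, then the configuration at this time is $\mathsf y\,\mathsf e^sz$. Otherwise $\mathsf y$ never appears.

The sample consists of the pair $(\mathsf n\,w\,0^k,\ \mathsf y\,\mathsf e^sz)$ with unconstrained distance, and of all pairs $(u,\Delta_{M'}(u))$ with $1\le|u|\le3$ and distance $1$. The latter pairs force any CA or OCA to behave like $M'$ on the states of $M'$. So the instance is solvable if and only if $M$ accepts $w$. ∎

In the solvable instances just constructed, the unknown distance must exceed $2^k$. So the distances in Theorem 8 do have to be exponentially large in general.

### 4.1 The Homogeneous Interval Inference Problem

The hardness proof uses distances that are known exactly. An observer who does not know the unit of time can only compare distances with one another. Call a constraint *homogeneous* if all its forms have constant term zero.

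> ***Homogeneous CA (resp. OCA) Interval Inference Problem.***
> *Given a sample with $\delta_0=\emptyset$ and a homogeneous constraint $\Phi$, is there a feasible timing that satisfies $\Phi$?*

**Theorem 10.** *The Homogeneous CA (resp. OCA) Interval Inference Problem is NP-complete. It is NP-hard even if all words have length one and $\Phi$ is a conjunction of equations $d_i=d_j$ and $d_i=5d_j$.*

*Proof.* Use the base $(\emptyset,1)$, for which $F=T$. For proper cells, $(v,s)\approx(v',s')$ holds if and only if $s=s'$ and the two cells have the same *view*. For CA this means that they occupy the same position in equal words. For OCA it means that the suffixes starting at them are equal. So on proper cells, $\sim_d$ is generated by polynomially many links, all with times $0$ or $d_j$.

Call $d$ *separating* if $(v,0)\sim_d(v',0)$ implies that $v$ and $v'$ carry the same letter. A feasible timing is separating, since every step joins terms that are equal modulo $E(d)$.

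Conversely, let $d$ be separating. We show that $d'=(B+1)d$ is feasible. For the present base, every step between points of proper cells induces steps between their corresponding neighbors. By induction on $t$, it follows that $(v,0)\sim_d(v',0)$ implies $T(v,t)=T(v',t)$ for all $t$.

Now let $(v,s)\sim_{d'}(v',s')$ with $v$ proper and $s,s'\le B$. All times in a connecting chain are congruent to $s$ modulo $B+1$, so $s=s'$. Replacing each time $t$ by $(t-s)/(B+1)$ gives a chain showing $(v,0)\sim_d(v',0)$. Hence $T(v,s)=T(v',s')$. So $d'$ is faithful, and therefore feasible.

Since $\Phi$ is invariant under scaling, the instance is solvable if and only if some separating timing satisfies $\Phi$. By Theorem 8, we may guess such a timing with polynomial bit length. Parts (a) and (b) of Proposition 6 hold for any finite set of links that generates $\sim_d$. They give a polynomial-time test for separation, in which each search stops once it has found $n+1$ points. So the problem is in NP.

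For hardness we reduce from 4-colorability. Given a graph, take an unknown $y_u$ for each vertex $u$. For each edge $\{u,v\}$, take three new letters $a,b,b'$ and the intervals
$$(a,b,y_u),\qquad(a,b',y_v),\qquad(a,a,5y_u),\qquad(a,a,5y_v).$$
A proper coloring with colors $y_u\in\{1,2,3,4\}$ is realized by one cycle of five states for each edge.

Conversely, consider a feasible timing and an edge $\{u,v\}$, and put $g=\gcd(y_u,y_v)$. The period of $a$ divides $5g$. Since $a$, $b$ and $b'$ are distinct, the numbers $0$, $y_u/g$ and $y_v/g$ are distinct modulo $5$. Hence $y_u$ and $y_v$ have different last nonzero digits in base $5$. These digits form a proper 4-coloring. ∎

If there is no constraint at all and $\delta_0=\emptyset$, the answer is always yes. To see this, read words as numbers in base $|\Sigma|$, and choose $d_j\equiv w_j'-w_j$ modulo $|\Sigma|^{|w_j|}$. For an OCA, the steps preserve the length $l$ of the suffix starting at a cell. They also preserve the value of this suffix plus the time, modulo $|\Sigma|^l$. So $d$ is separating, and a multiple of it is feasible. An OCA is a special CA, so this covers both cases.

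### 4.2 The Universal Interval Inference Problem

One may also ask whether the data can be explained whatever the true timing was.

> ***Universal CA (resp. OCA) Interval Inference Problem.***
> *Given a sample and a constraint $\Phi$, is every timing that satisfies $\Phi$ feasible?*

**Theorem 11.** *From a sample one can compute a formula that defines its set of feasible timings and is built with $\wedge$ and $\vee$ from linear inequalities and conditions $\gcd D(d)\nmid g(d)$. The Universal CA (resp. OCA) Interval Inference Problem is decidable.*

*Proof.* There are finitely many bases with $H\le c^n$, and their links are computable by Proposition 4(d). Fix such a base and the signs of the forms in Proposition 6(c). Faithfulness then says that $x\not\sim_d y$ for the finitely many pairs of points of time at most $B$ with $F(x)\ne F(y)$. By Proposition 6(c), this is either false or a computable conjunction of non-divisibility conditions. By Theorem 5, the disjunction over all bases and sign patterns defines the feasible timings.

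The negation of this formula is a positive combination of inequalities and conditions $\gcd(g_1,\dots,g_r)\mid g$. Such a condition holds if and only if $g=z_1+\dots+z_r$ for some integers $z_i$ with $g_i\mid z_i$. So the existence of an infeasible timing that satisfies $\Phi$ is an existential sentence over $(\mathbb Z,0,1,+,\le,\mid)$. The existential theory of this structure is decidable [1, 15]. ∎

## 5 Concluding Remarks

The difficulty of inference depends on what is known about time. Without prescribed transitions, the problem is trivial if nothing is known, NP-complete if the distances can only be compared with one another, and PSPACE-complete under arbitrary linear constraints. Example 1 shows that the non-divisibility conditions in Theorem 11 cannot be avoided.

The proofs of Theorems 5 and 8 use the shape of the array only through the fact that each cell reads its own state. They therefore apply unchanged to finite arrays of any dimension, with any fixed neighborhood that contains the cell itself.

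Two questions remain. First, Theorem 11 gives decidability only, and we have not determined the complexity of the universal problem. Second, we have assumed that all words are observed completely. It would be interesting to know whether Theorem 8 survives when some cells of the snapshots are missing, as in [2], and may be in hidden states.
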